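# Simulating Local Perturbation from k-Anonymous Groups: The Sharp Threshold under Unlimited Collusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-level perturbation serves many recipients so that pooling their data is useless. Its original solution handles one operator, uniform perturbation, and left open whether partitioning can do the same job. We study recipients who may request *arbitrary* ε-locally private operators with finite input and output domains. The problem turns out to be governed by one group size, $K(\varepsilon)=(1+o(1))\,8/(\pi\varepsilon^2)$ as $\varepsilon\to0$.

First, a value hidden among $K(\varepsilon)-1$ random decoys suffices to run every such operator exactly, for any number of recipients and at all levels at once. Second, real tuples can replace the decoys. Split any table of $n$ tuples into random groups of size $k\le K((1+\delta)\varepsilon)$, where $\varepsilon\le1/3$, $0<\delta\le1$ and $k$ divides $n$, and publish the multiset of values in each group. This release can be turned into the table of $n$ *independent* reports of any such operator, with total variation error $O(n^{-1/6})$ for fixed $\varepsilon$, $\delta$ and output domain. Third, every method that serves all such operators lets some coalition guess a value with probability $(1-o(1))/K(\varepsilon)$. A method that attains this bound must leave that coalition with a posterior that is nearly uniform on about $K(\varepsilon)$ values. Both of our constructions attain the bound for independent tuples from a sufficiently spread distribution. Their guarantee against coalitions is k-anonymity, which is weaker than differential privacy.

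## 1. INTRODUCTION

There are two classical ways to publish a sensitive column. *Randomization* passes each value through a noisy operator. It has a worst-case guarantee, now called ε-local differential privacy (ε-LDP) [8, 12], and many mining algorithms are designed for its output. *Partitioning* hides each tuple in a group of $k$ and publishes true information about the group. The two have mostly been treated as competitors.

Xiao, Tao and Chen [23] showed that uniform perturbation can be offered at any number of privacy levels. Each recipient sees an ordinary perturbed table, and a coalition knows only what its most trusted member knows. They asked whether a partition-based technique can provide the same protection.

### 1.1 Recipients with different operators

The solution of [23] needs the requested operators to form a chain, each a noisier version of the previous one. Real requests need not do so. One recipient may want a randomized answer to "is the disease respiratory?", and another to "is it chronic?". The answers can be equally private while neither is derivable from the other. If the holder answers independently, enough recipients together recover every value.

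How much must be lost when there is no limit on the number of recipients or on their choice of ε-LDP operators? A known decomposition [3] gives a first bound. Every ε-LDP operator can be run from a record that shows the true value with probability $1-e^{-\varepsilon}$ and is blank otherwise. Reusing this record limits the damage, but it may fully expose about an ε fraction of the individuals. We show that the optimal guessing probability is of order $\varepsilon^2$, and that it is achieved by partitioning.

### 1.2 Contributions

All domains below are finite, and $o(1)$ refers to $\varepsilon\to0$.

1. **A sharp threshold (Theorems 1 and 2).** A *bag* consists of the true value and $k-1$ random decoys. The largest size from which every ε-LDP operator can be run exactly is $K(\varepsilon)=(1+o(1))\,8/(\pi\varepsilon^2)$, regardless of the domain size. Nested bags serve all levels online, in space independent of the number of recipients.

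2. **Partitioning simulates perturbation (Theorem 3).** For $\varepsilon\le 1/3$ and group sizes slightly below the threshold, one random partition of the real table simulates the joint distribution of all $n$ independent reports. The error vanishes as $n$ grows with the output domain fixed. The simulation solves one linear program. Any mining algorithm designed for such reports can therefore be run on the partitioned table.

3. **Groups are unavoidable (Theorem 4).** Every method that serves all ε-LDP operators admits a coalition that guesses a value with probability at least $(1-o(1))\pi\varepsilon^2/8$. If a method attains this bound, the coalition's posterior is asymptotically that of a group of size $K(\varepsilon)$.

The second result answers the question of [23] for small ε and large tables, in the sense of their two requirements. Nested partitions make collusion useless, and each recipient can derive a table that is statistically close to conventional perturbation. A partition does not inherit the worst-case guarantee of perturbation, because it publishes true values. Section 3 states what it does guarantee.

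Section 2 reviews earlier work, and Sections 3 and 4 define the setting. Section 5 treats bags, Section 6 treats partitions, and Section 7 proves optimality. Section 8 concludes.

## 2. RELATED WORK

**Partition-based Approaches.** Our partition release is anatomy [22] with groups chosen uniformly at random. Partitions are vulnerable to the intersection of unrelated releases [9] and to adversaries who exploit non-sensitive attributes [13]. Li, Qardaji and Su [16] obtain approximate differential privacy from sampling followed by k-anonymization. Groups and local randomizers have also been compared by their re-identification risk [7] and inference advantage [6]. These works do not simulate arbitrary randomizers from a partition.

**Randomization-based Approaches.** Multi-level release has been developed for Laplace, Gaussian, Poisson and geometric noise, and for subset mechanisms [2, 14, 21]. Each result concerns one family of operators. For binary randomized responses, correlated noise reduces the loss of $m$ releases to roughly $\varepsilon\sqrt m$ [5, 18], which still grows with $m$. Zhang [25] studies one ε-LDP release for receivers with unknown utilities, and determines the utility that they lose. We instead preserve each recipient's distribution and minimize what a coalition learns.

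**Techniques.** Several ingredients are borrowed.

- That a majority of $k$ bits predicts each bit with correlation about $\sqrt{2/(\pi k)}$ is familiar from random access codes [1].
- Our explicit decoder combines a complex Riesz product [26] with a reduction to two outputs, in the spirit of Bassily and Smith [4].
- Lemma 2 is a convex-order statement. Its proof adapts the Voronoi-cell argument of Linhart's mean-width inequality [17]. An analogue for the uniform distribution on the sphere in $\mathbb R^3$ was proved in [19, 24], and general Gaussian comparisons with unspecified constants appear in [20].
- Recovering a short list of candidates from many noisy predicates goes back to Goldreich and Levin [10].

## 3. PRELIMINARIES

The table has $n$ tuples, with sensitive values in a domain $DOM$ of size $s\ge2$. Non-sensitive values are published unchanged. An *operator* $M$ maps $x\in DOM$ to one of $N\ge 2$ outputs, giving $y$ with probability $M(y|x)$. Outputs that never occur are discarded. The *spread* of $M$ is

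$$\operatorname{spr}(M)=\max_y\frac{\max_xM(y|x)}{\min_xM(y|x)}-1 .$$

The operator is ε-LDP if $\operatorname{spr}(M)\le e^\varepsilon-1$. Uniform perturbation with retention probability $p$ has spread $ps/(1-p)$. *Randomized response* reports a value in $\{\pm1\}$ correctly with probability $e^\varepsilon/(1+e^\varepsilon)$, so its correlation with that value is $\tanh(\varepsilon/2)$.

We use two kinds of groups.

- Given a distribution $P$ on $DOM$, the *bag* $B_k(x)$ is the multiset consisting of $x$ and $k-1$ independent draws from $P$.
- For $k$ dividing $n$, the *anatomy* $A_k$ orders the tuples uniformly at random and cuts them into consecutive groups of size $k$. For each group in turn, it publishes the set of identifiers and the multiset of sensitive values.

**Privacy guarantees.** Suppose the adversary regards the sensitive values as independent draws from $P$, given the non-sensitive attributes. Given all the bags, or given $A_k$, a tuple's value $X$ is then uniformly distributed over the $k$ entries of its group. This is our meaning of k-anonymity; the entries need not be distinct. For $A_k$ it holds under every exchangeable prior.

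The *guessing probability* of a view $V$ is $g(V)=E\max_x Pr[X=x\mid V]$. The largest multiplicity in a group is at most one plus the number of equal pairs. Hence every view computed from the groups satisfies

$$g(V)\le \frac1k+\frac k2\sum_xP(x)^2. \tag{1}$$

Also, by Hoeffding's lemma and Jensen's inequality, the posterior of any fixed predicate differs from its prior by more than $t$ with probability at most $2e^{-2kt^2}$.

## 4. PROBLEM DEFINITION

Requests arrive online, in any order and without limit. A request names a level ε and an ε-LDP operator $M$. The recipient should obtain a table distributed as $n$ independent outputs of $M$, one per tuple. Subject to this, the holder wants to minimize what a coalition learns, as a function of the largest level among its members.

A *decoder* is a randomized map from bags to outputs. It may depend on $M$, $P$ and $k$. We call $M$ *decodable* from size $k$ if some decoder, applied to $B_k(x)$, has output distribution exactly $M(\cdot|x)$ for every $x$. Mixtures of decodable operators are decodable. Since a decoder can add decoys itself, decodability from size $k$ implies decodability from every smaller size.

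Let $K(\varepsilon)$ be the largest $k$ such that, for every finite $DOM$ and every $P$, every ε-LDP operator is decodable from size $k$. This function is non-increasing and at least 1.

| Symbol | Description |
|---|---|
| $n,\ s,\ N$ | Numbers of tuples, sensitive values and outputs |
| $B_k(x),\ A_k$ | Bag and anatomy with group size $k$ |
| $K(\varepsilon)$ | Largest bag size that serves every ε-LDP operator |
| $\kappa$ | The constant $\sqrt{2/\pi}$ |
| $S_k$ | Sum of $k$ independent uniform signs |

*Table 1: Notation*

## 5. PERTURBATION FROM BAGS

### 5.1 Algorithm

Write

$$\mu(y)=\sum_xP(x)M(y|x),\qquad M(y|x)=\mu(y)\,(1+a_y(x)).$$

Then $\sum_y\mu(y)a_y(x)=0$ for every $x$. Each $a_y$ has mean zero under $P$, and its values lie in an interval of length at most $\operatorname{spr}(M)$. Therefore

$$\|a_y\|_\infty\le \operatorname{spr}(M),\qquad \|a_y\|_{L^2(P)}\le \operatorname{spr}(M)/2. \tag{2}$$

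Figure 1 gives a decoder that draws two candidate outputs and lets the bag choose between them.

> **Algorithm** *bag-pert* $(M,B)$
> 1. draw $y,y'$ independently from $\mu$, and set $d=a_y-a_{y'}$
> 2. compute $\varphi=e^{-1/2}\,\operatorname{Im}\prod_{z\in B}\big(1+i\sqrt e\,d(z)\big)$
> 3. return $y$ with probability $(1+\varphi)/2$, and $y'$ otherwise

*Figure 1: An explicit decoder*

LEMMA 1. *If $\operatorname{spr}(M)\le 1/(4\sqrt k)$, then* bag-pert *decodes $M$ from size $k$.*

PROOF. By (2), $|d|\le1/(2\sqrt k)$. The product has modulus at most $(1+e/(4k))^{k/2}\le e^{1/2}$, so $|\varphi|\le1$. Each decoy contributes an independent factor with mean 1. Hence the mean of $\varphi$ over the decoys is $d(x)$. An output can be returned as the first or the second candidate, so its total probability is

$$2\sum_{y'}\mu(y)\mu(y')\,\frac{1+a_y(x)-a_{y'}(x)}2=\mu(y)(1+a_y(x)).\qquad\square$$

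### 5.2 Theoretical analysis

The explicit decoder loses a constant factor. To remove the loss, we first solve the corresponding Gaussian problem. The next lemma says that many outputs are no harder to produce than two.

LEMMA 2. *Let $v_1,\dots,v_\ell$ be vectors in a Euclidean space with $|v_j|\le\kappa$ and $\sum_jv_j=0$. Let $Z$ be a standard Gaussian vector. There are measurable functions $h_j\ge0$ with $\sum_jh_j=1$ such that*

$$E\,h_j(Z)=1/\ell,\qquad E[h_j(Z)Z]=v_j/\ell\qquad\text{for all }j.$$

PROOF. The set of attainable tuples $(Eh_j(Z),E[h_j(Z)Z])_j$ is convex, and it is compact by weak-* compactness. By separation, it suffices to show that for all vectors $t_j$ and reals $c_j$,

$$\frac1\ell\sum_j(\langle t_j,v_j\rangle+c_j)\le E\max_j(\langle t_j,Z\rangle+c_j). \tag{3}$$

Since $\sum_jv_j=0$, the left side is at most

$$\Psi(w)=\max_j(\kappa|t_j-w|+c_j)$$

for every $w$. Choose $w$ to minimize $\Psi$, and let $J$ be the set of indices attaining the maximum. If $t_j=w$ for some $j\in J$, then $\Psi(w)=c_j$ and (3) follows.

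Otherwise, put $u_j=(t_j-w)/|t_j-w|$ for $j\in J$, keeping one index for each distinct vector. Minimality of $w$ implies that the convex hull of the $u_j$ contains 0. Let $C_j$ be the event that $j$ maximizes $\langle u_j,Z\rangle$ over $J$. These events partition the space up to a null set. On $C_j$ we have $\langle u_j,Z\rangle\ge0$.

Write $Z=\zeta u_j+Z'$, where $Z'$ is orthogonal to $u_j$. Then $\zeta$ is standard normal and independent of $Z'$, and

$$C_j=\{\zeta\ge\tau(Z')\},\qquad \tau(Z')=\max_{i\in J,\ i\ne j}\frac{\langle u_i,Z'\rangle}{1-\langle u_i,u_j\rangle}.$$

As $C_j\subset\{\zeta\ge0\}$, we have $\tau\ge0$. Thus $E[\zeta\mid C_j]\ge E[\zeta\mid\zeta\ge0]=\kappa$. Subtracting the mean-zero variable $\langle w,Z\rangle$, we find that the right side of (3) is at least

$$\sum_{j\in J}E\big[1_{C_j}(|t_j-w|\langle u_j,Z\rangle+c_j)\big]\ge\sum_{j\in J}Pr[C_j]\,\Psi(w)=\Psi(w).\qquad\square$$

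The following lemma transfers this to bags. Its constants do not depend on the domain or on the number of outputs.

LEMMA 3. *For all $\eta\in(0,1)$ and $\xi>0$ there are $k_0$ and $C$ with the following property. Let $k\ge k_0$, and let $\mu$ be a distribution on outputs. Let the functions $f_y$ on $DOM$ have mean zero under $P$ and satisfy*

$$\sum_y\mu(y)f_y=0,\qquad\|f_y\|_\infty\le2,\qquad\|f_y\|_{L^2(P)}\le(1-\eta)\kappa .$$

*Then some decoder, applied to $B_k(x)$, outputs $y$ with probability*

$$\mu(y)\Big(1+\frac{f_y(x)+c_y+e_y(x)}{\sqrt k}\Big),$$

*where $c_y$ is independent of $x$, $|c_y|\le C$, and $|e_y(x)|\le\xi$.*

PROOF. See Appendix 1. □

THEOREM 1. *For every $\varepsilon>0$,*

$$\Big\lfloor\frac1{16(e^\varepsilon-1)^2}\Big\rfloor\le K(\varepsilon)\le\coth^2(\varepsilon/2).$$

*As $\varepsilon\to0$, $K(\varepsilon)=(1+o(1))\,8/(\pi\varepsilon^2)$.*

PROOF. The first lower bound is Lemma 1. For the upper bounds, let $X$ and the decoys be uniform signs. The conditional mean of $X$ given the bag is the average of the bag. Decoding randomized response therefore requires

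$$\tanh(\varepsilon/2)\le E|S_k|/k .$$

The right side is at most $1/\sqrt k$, and it is asymptotic to $\kappa/\sqrt k$. This gives both upper bounds.

For the asymptotic lower bound, fix $\delta\in(0,1)$. It suffices to decode every $M$ with $\operatorname{spr}(M)\le(1-\delta)2\kappa/\sqrt k$, for all $k$ above a bound depending only on $\delta$.

Put $\gamma=\delta/2$ and $f_y=\sqrt k\,a_y/(1-\gamma)$. By (2), Lemma 3 applies with $\eta=\gamma$ and $\xi=\gamma/16$. Let $\tilde M$ be the resulting decodable operator, and define $M'$ by $M=(1-\gamma)\tilde M+\gamma M'$. The rows of $M'$ sum to 1, and

$$M'(y|x)=\mu(y)\Big(1-\frac{(1-\gamma)(c_y+e_y(x))}{\gamma\sqrt k}\Big).$$

For large $k$, every entry of column $y$ is at least $\mu(y)/2$. Two entries of that column differ by at most $\mu(y)/(8\sqrt k)$. So $M'$ is an operator with spread at most $1/(4\sqrt k)$, and Lemma 1 decodes it. The mixture $M$ is then decodable. □

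To serve many levels, fix a non-increasing integer function $k(\cdot)$ with $1\le k(\varepsilon)\le K(\varepsilon)$. The holder keeps one independent sequence of decoys per tuple. It answers a request at level ε by decoding, with fresh coins, the bag formed by the true value and the first $k(\varepsilon)-1$ decoys.

THEOREM 2. *This scheme has the following properties.*

1. *A recipient whose request is chosen independently of the decoys obtains exactly $n$ independent outputs of the requested operator.*
2. *The view of any coalition whose levels are at most ε is a randomized function of the bags of size $k(\varepsilon)$. The coalition may be arbitrarily large and may choose its requests adaptively.*
3. *If all levels are at least $\varepsilon_0$, the holder stores at most $n\,k(\varepsilon_0)$ values, regardless of the number of requests.*

PROOF. The first claim follows from decodability and the independence of the tuples' decoys. For the second, every bag used for the coalition is the bag of size $k(\varepsilon)$ together with further decoys. These are independent of the data and of the smaller bags, so the whole interaction can be simulated from the smaller bags. For the third, no request uses a bag larger than $k(\varepsilon_0)$. □

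## 6. PERTURBATION FROM A PARTITION

The bags contain a separate group for each tuple. The anatomy has only $n/k$ groups, and it does not distinguish between the members of a group. Nevertheless, it can produce $n$ nearly independent reports at essentially the same threshold.

THEOREM 3. *There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon\le1/3$ and $0<\delta\le1$, and let $k\le K((1+\delta)\varepsilon)$ divide $n$. For every ε-LDP operator $M$ there is an algorithm that sees only $A_k$ and outputs $(Y_1,\dots,Y_n)$. For every table $(x_1,\dots,x_n)$, the distribution of this output is within total variation distance*

$$\Big(\frac{N\min\{s,2^N\}}{\delta\varepsilon}\Big)^{C}n^{-1/6}$$

*of $\prod_iM(\cdot|x_i)$. The probability is over the partition and the coins of the algorithm.*

### 6.1 Algorithm

The *contingency table* of an output records, for each pair $(x,y)$, how many tuples with value $x$ received $y$.

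**Example 1.** Take a large balanced binary table and $k=3$. Give every member of a group the majority value of that group. Each report is correct with probability about $3/4$, and reports in the same group are identical. But the groups were random. Given the $2\times2$ contingency table, the reports are therefore uniformly distributed among all arrangements with that table. Independent randomized response has the same conditional distribution. The only remaining task is to give the contingency table the right distribution.

The algorithm draws the desired contingency table first, and then assigns outputs to whole groups so as to match it. A small reserve of randomly labelled tuples hides the rounding error.

Put $\beta=e^{(1+\delta)\varepsilon}-1$, so $\beta<1$. Appendix 2 reduces Theorem 3 to the *regular* case, where

- $\operatorname{spr}(M)\le(1-\delta/4)\beta$,
- every entry of $M$ is at least $\alpha$, and
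- each value $x$ occurs $n_x\ge\alpha n$ times.

After this reduction, $s$, $N$ and $1/\alpha$ are polynomially bounded in the base of the power in Theorem 3. So are $k$ (by Theorem 1) and $1/\beta$. We write *poly* for any quantity bounded in this way. We may assume that $n$ exceeds any required *poly*, since otherwise the bound is trivial.

Figure 2 treats the regular case. Outputs are numbered $1,\dots,N$, and $c_x(G)$ is the multiplicity of $x$ in group $G$.

> **Algorithm** *group-pert* $(M,A_k)$
> 1. reserve the first $\lceil n^{1/3}\rceil$ groups; let $r$ be their number of tuples, and $r_x$ the multiplicity of $x$ among them
> 2. give each reserved tuple an independent uniform output
> 3. draw a matrix $T$ whose rows are independent, with row $x$ multinomial with parameters $n_x$ and $M(\cdot|x)$
> 4. let $T^\circ$ be $T$ with $r_x$ subtracted from entry $(x,1)$, for each $x$
> 5. find a vertex of the following system, in which $G$ ranges over the unreserved groups:
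>  $\quad h(y|G)\ge0,\qquad\sum_yh(y|G)=1,\qquad\sum_Gc_x(G)h(y|G)=T^\circ_{xy}$
> 6. give all members of each unreserved $G$ an output that maximizes $h(\cdot|G)$; if the system is infeasible, give them output 1

*Figure 2: Simulating independent reports from an anatomy*

The algorithm never uses the decoders of Theorem 1. They enter only through the proof that line 5 succeeds.

### 6.2 Theoretical analysis

LEMMA 4. *In the regular case, the system in line 5 is feasible except with probability $\mathrm{poly}\cdot n^{-1/3}$.*

PROOF. For an assignment $h$ of probability vectors to the unreserved groups, let

$$\Phi(h)_{xy}=\frac1{n_x-r_x}\sum_Gc_x(G)h(y|G).$$

These matrices form a compact convex set $\mathcal F$, and all their rows sum to 1. We must show that $\mathcal F$ contains the matrix $T^*$ with entries $T^\circ_{xy}/(n_x-r_x)$.

Put $\lambda=\alpha\delta\beta/48$. For each $x$, each $y\ne1$ and each sign, form a *test operator* by adding $\pm\lambda$ to $M(y|x)$ and subtracting the same amount from $M(1|x)$. Its spread is at most $\operatorname{spr}(M)+6\lambda/\alpha\le\beta$. So it is decodable from size $k$, with decoy distribution $P(x)=n_x/n$.

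Fix a test operator $M'$ and its decoder $h$. For any pair $(x,y)$, let $U_{xy}=\sum_Gc_x(G)h(y|G)$, where the sum is now over all groups. The companions of a tuple are sampled without replacement from the other tuples. Their distribution is within total variation distance $k^2/n$ of independent draws from the whole table. Hence

$$|E\,U_{xy}-n_xM'(y|x)|\le k^2 .$$

Transposing two tuples in the random ordering changes $U_{xy}$ by at most $2k$. The martingale that reveals the ordering one position at a time therefore has increments bounded by $2k$, and $\operatorname{Var}U_{xy}\le4k^2n$. Also $\operatorname{Var}T_{xy}\le n$.

Apply Chebyshev's inequality to every entry and every test operator. Except with probability $\mathrm{poly}\cdot n^{-1/3}$, each $U_{xy}$ and each $T_{xy}$ is within $n^{2/3}$ of its mean. The reserve changes each sum by at most $r\le2kn^{1/3}$, and $n_x-r_x\ge\alpha n/2$. Consequently, with $\rho=8k^2n^{-1/3}/\alpha$:

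- $T^*$ is within $\rho$ of $M$ in every entry;
- each test operator is within $\rho$, in every entry, of some member of $\mathcal F$.

Suppose $T^*\notin\mathcal F$. Use the entries with $y\ne1$ as coordinates. By separation, there is $u$ with $\|u\|_\infty=1$ and

$$\langle u,F-M\rangle<\langle u,T^*-M\rangle\le sN\rho\qquad\text{for all }F\in\mathcal F .$$

Choose the test operator at a coordinate where $|u|=1$, with matching sign. It yields an $F\in\mathcal F$ with $\langle u,F-M\rangle\ge\lambda-sN\rho$. This is a contradiction once $n$ is large enough that $2sN\rho<\lambda$. □

LEMMA 5. *Let $U$ be multinomial with $m$ trials and all cell probabilities at least $p$. Let $\Delta$ be an integer vector with sum zero. The total variation distance between $U$ and $U+\Delta$ is at most $\|\Delta\|_1/(2\sqrt{mp})$.*

PROOF. Let $U'$ have $m+1$ trials and the same probabilities $p_y$, and let $\mathbf e_y$ be a unit vector. The distribution of $U+\mathbf e_y$ has density $U'_y/((m+1)p_y)$ with respect to that of $U'$. This density has variance at most $1/(mp)$, so the two distributions are within $1/(2\sqrt{mp})$. Thus a shift by $\mathbf e_y-\mathbf e_{y'}$ costs at most $1/\sqrt{mp}$. The vector $\Delta$ is a sum of $\|\Delta\|_1/2$ such shifts. □

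PROOF OF THEOREM 3. By Appendix 2, we may assume the regular case. The ordering is uniform, and the algorithm bases its decisions only on the list of multisets. Its output distribution is therefore invariant under every permutation of the tuples that preserves their values. The target distribution has the same invariance. These permutations act transitively on the outputs with a given contingency table. So it suffices to compare the algorithm's contingency table $T'$ with $T$, which has the target distribution.

Suppose line 5 succeeds. A vertex has at most as many positive variables as there are equations. Each group needs at least one positive variable, so at most $sN$ groups have more than one. The unreserved tuples thus have contingency table $T^\circ+\Delta$, where $\Delta$ is integral, has zero row sums, and satisfies $\|\Delta\|_1\le2ksN$.

Let $R$ be the contingency table of the reserve, and let $L=T-T^\circ$. Then

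$$T'=T-L+\Delta+R .$$

If line 5 fails, set $\Delta=0$ and use this formula to redefine $T'$. By Lemma 4, this changes the distribution of $T'$ by at most $\mathrm{poly}\cdot n^{-1/3}$.

Each $r_x$ is hypergeometric with mean at least $\alpha r$. By Chebyshev's inequality, all $r_x$ are at least $\alpha r/2$ except with probability $4s/(\alpha r)$. Condition on an anatomy for which this holds. Then $L$ is fixed, $T$ retains its distribution, and $R$ has independent multinomial rows and is independent of $(T,\Delta)$.

First condition on $(T,\Delta)$ and apply Lemma 5 to the rows of $R$. Removing $\Delta$ from the formula costs at most

$$ksN\sqrt{2N/(\alpha r)} .$$

Next condition on $R$ and apply Lemma 5 to the rows of $T$. The matrix $R-L$ has zero row sums and $\|R-L\|_1\le2r$. Removing it costs at most $r/(\alpha\sqrt n)$.

Since $n^{1/3}\le r\le2kn^{1/3}$, all the errors sum to $\mathrm{poly}\cdot n^{-1/6}$. □

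**Multiple levels.** Fix group sizes $k_1\mid k_2\mid\cdots\mid k_t\mid n$, and cut the same random ordering at each size. Every coarser anatomy is obtained by merging consecutive groups of a finer one. Hence, under any prior, a coalition holding several of these releases has exactly the posterior of the member with the finest one.

A recipient at level $\varepsilon\le1/3$ receives the largest $k_j\le K((1+\delta)\varepsilon)$, with $k_1$ chosen small enough that one exists. The recipient can then apply Theorem 3 to any ε-LDP operator, including uniform perturbation. These are the two properties required in [23], the second up to a vanishing error. Using consecutive powers of two loses at most a factor of 2 in group size, within the range of sizes offered.

## 7. OPTIMALITY

We first show that Theorem 3 has the right threshold, and that its error cannot be removed.

PROPOSITION 1. *Suppose an algorithm that sees $A_k$ simulates randomized response on every binary table of size $n$, with total variation error at most $\xi$. Then*

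$$\tanh(\varepsilon/2)\le E|S_k|/k+2\xi .$$

*If $\xi=0$, then also $1+\tanh(\varepsilon/2)\le(k+1)^{1/k}$, so $\varepsilon=O((\log k)/k)$ for $k\ge 2$.*

PROOF. Let the table be uniformly random. The conditional mean of a value is the average of its group, which gives the first bound.

Given the partition, the release takes at most $(k+1)^{n/k}$ values. So the output equals the whole table with probability at most $(k+1)^{n/k}2^{-n}$. For exact randomized response, that probability is $((1+\tanh(\varepsilon/2))/2)^n$. □

The next theorem applies to every method, including those that correlate the answers for different tuples.

THEOREM 4. *Let $\xi>0$ and $m\ge8(\ln s)/\xi^2$. There are predicates $f_1,\dots,f_m:DOM\to\{\pm1\}$ with the following property. Let $X$ have any distribution. Let $V$ be any view that includes signs $Y_1,\dots,Y_m$ with*

$$Pr[Y_j=f_j(X)]\ge\frac{e^\varepsilon}{1+e^\varepsilon}-\xi\qquad\text{for all }j.$$

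*If $\varepsilon\to0$ and $\xi=o(\varepsilon)$, then:*

1. *$g(V)\ge(1-o(1))\,\pi\varepsilon^2/8$.*
2. *If $g(V)\le(1+o(1))\,\pi\varepsilon^2/8$, then with probability $1-o(1)$ the posterior of $X$ is within total variation distance $o(1)$ of the uniform distribution on a set of $(1+o(1))\,8/(\pi\varepsilon^2)$ values.*

PROOF. For a probability vector $q$ on $DOM$, let $H(q)=E|\langle f,q\rangle|$, where $f$ is a uniformly random sign vector. Draw the $f_j$ independently in this way, and let $\sigma_j$ be further independent signs. Symmetrization and the contraction principle [15] give

$$E\sup_q\Big(\frac1m\sum_j|\langle f_j,q\rangle|-H(q)\Big)\le2E\max_x\frac1m\sum_j\sigma_jf_j(x)\le2\sqrt{\frac{2\ln s}m}\le\xi .$$

Fix predicates for which the supremum is at most $\xi$.

Goldstein [11] proved that a sum of independent centered variables with total variance 1 is within Wasserstein-1 distance $\sum_iE|X_i|^3$ of the standard normal. It follows that

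$$H(q)\le\kappa\|q\|_2+\|q\|_\infty .$$

Now let $q$ be the posterior of $X$ given $V$. Since $E[Y_jf_j(X)]=E[Y_j\langle f_j,q\rangle]$, averaging over $j$ gives

$$\tanh(\varepsilon/2)-3\xi\le\kappa\,E\|q\|_2+g(V). \tag{4}$$

We have $\|q\|_2^2\le\|q\|_\infty$, so $E\|q\|_2\le\sqrt{g(V)}$. The first claim follows.

For the second, put $\theta=\pi\varepsilon^2/8$, $a=\|q\|_\infty/\theta$ and $b=\|q\|_2^2/\theta$. Then $b\le a$ and $Ea\le1+o(1)$. By (4), $E\sqrt b\ge1-o(1)$. Therefore $E(\sqrt b-1)^2=o(1)$ and $E(a-b)=o(1)$. Both $a$ and $b$ tend to 1 in probability.

Let $\Lambda$ consist of the $\min\{s,\lceil1/\theta\rceil\}$ most likely values, and let $w=q(\Lambda)$. Every value outside $\Lambda$ has posterior at most $w\theta$. Hence $b\le aw+w(1-w)$, which rearranges to

$$(1-w)^2\le1-b+(a-1)w .$$

So $w\to1$ in probability. The set $\Lambda$ has at most $\lceil1/\theta\rceil$ elements, each of mass at most $a\theta$, and its total mass tends to 1. Thus $|\Lambda|=(1+o(1))/\theta$, and $q$ is within $o(1)$ of uniform on $\Lambda$. □

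The requests in Theorem 4 are randomized responses to predicates, so they are ε-LDP. Combining the theorem with (1) and Theorems 1 and 2 determines the optimum.

COROLLARY 1. *Let the values be independent draws from $P$, and let $\varepsilon\to0$ with $\sum_xP(x)^2=o(\varepsilon^4)$. Consider all methods that serve arbitrarily many requests for ε-LDP operators exactly. The smallest guessing probability that such a method can guarantee against all coalitions is*

$$(1+o(1))\,\frac{\pi\varepsilon^2}8 .$$

*Nested bags attain it at all such levels simultaneously.*

At any one level, the anatomy attains the same guessing probability with the simulation error of Theorem 3, by letting $\delta\to0$ and taking $n$ large.

## 8. CONCLUSIONS

For small ε, serving every ε-LDP operator to colluding recipients is essentially the problem of hiding each value in a group of size $8/(\pi\varepsilon^2)$. Groups of that size suffice, exactly with synthetic decoys and asymptotically with real tuples. When values are spread out, every optimal method leaves some coalition with such a group.

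Two questions remain. We have determined $K(\varepsilon)$ only within a constant factor when ε is not small. Also, Theorem 3 requires the table to be large compared with the output domain, whereas bags have no such restriction. We do not know whether real partitions need it.

## 9. REFERENCES

[1] A. Ambainis, D. Leung, L. Mančinska, and M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.

[2] J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.

[3] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

[4] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[5] M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

[6] R. Busa-Fekete et al. Auditing privacy mechanisms via label inference attacks. In *NeurIPS*, 2024.

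[7] C. Carey et al. Measuring re-identification risk. arXiv:2304.07210, 2023.

[8] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[9] S. R. Ganta, S. P. Kasiviswanathan, and A. Smith. Composition attacks and auxiliary information in data privacy. In *SIGKDD*, 2008.

[10] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[11] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4), 2010.

[12] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

[13] D. Kifer. Attacks on privacy and de Finetti's theorem. In *SIGMOD*, 2009.

[14] F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

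[15] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy or, k-anonymization meets differential privacy. In *ASIACCS*, 2012.

[17] J. Linhart. Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Archiv der Mathematik*, 29, 1977.

[18] O. Ohrimenko, A. Wirth, and H. Wu. Randomize the future: Asymptotically optimal locally private frequency estimation protocol for longitudinal data. In *PODS*, 2022.

[19] M. J. Renner. Compatibility of generalized noisy qubit measurements. *Physical Review Letters*, 132, 2024.

[20] R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.

[21] S. Wang et al. Multi-tier differential private query release. arXiv:2606.15543, 2026.

[22] X. Xiao and Y. Tao. Anatomy: Simple and effective privacy preservation. In *VLDB*, 2006.

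[23] X. Xiao, Y. Tao, and M. Chen. Optimal random perturbation at multiple privacy levels. In *VLDB*, 2009.

[24] Y. Zhang and E. Chitambar. Exact steering bound for two-qubit Werner states. *Physical Review Letters*, 132, 2024.

[25] Z. Zhang. Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562, 2026.

[26] A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## Appendix 1. Proof of Lemma 3

Fix an integer $\ell\ge18/(\eta^2\xi)+1$. All $O(\cdot)$ constants below depend only on $\ell$ and $\eta$.

**Reduction to $\ell$ candidates.** The decoder draws $y_1,\dots,y_\ell$ independently from $\mu$. It sets

$$\bar f=\frac1\ell\sum_jf_{y_j},\qquad b_j=f_{y_j}-\bar f .$$

Then $\sum_jb_j=0$, each $b_j$ has mean zero under $P$, and $\|b_j\|_\infty\le4$.

Call the draw *good* if $\|\bar f\|_{L^2(P)}\le\eta\kappa/2$. In that case $\|b_j\|_{L^2(P)}\le(1-\eta/2)\kappa$ for all $j$. Given $y_j=y$, the other summands of $\bar f$ are independent and centered, so the mean of $\|\bar f\|_{L^2(P)}^2$ is at most $\kappa^2/\ell$. Therefore

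$$Pr[\text{bad}\mid y_j=y]\le\frac4{\eta^2\ell},\qquad E[b_j(x)\mid y_j=y]=\Big(1-\frac1\ell\Big)f_y(x). \tag{5}$$

The decoder will choose an index $j$ and return $y_j$. After a bad draw, it chooses $j$ uniformly.

**Choosing the index after a good draw.** Write $b=(b_1,\dots,b_\ell)$, and let $\Sigma$ be its covariance matrix under $P$. Note that $\Sigma\mathbf 1=0$. Put

$$\sigma=\eta/4,\qquad \Theta=\Sigma+\sigma^2I,\qquad v_j=\Theta^{1/2}(\mathbf e_j-\mathbf 1/\ell).$$

The $v_j$ sum to zero, and

$$|v_j|^2\le(1-\eta/2)^2\kappa^2+\sigma^2\le\kappa^2 .$$

Let $h_j$ be given by Lemma 2, and define

$$H_j(w)=E\,h_j\big(\Theta^{-1/2}(w+\sigma Z)\big).$$

The decoder computes $W=k^{-1/2}\sum_{z\in B}b(z)$ from its bag $B$, and chooses $j$ with probability $H_j(W)$.

Each $H_j$ is the convolution of a $[0,1]$-valued function with a Gaussian of covariance $\sigma^2I$. Its derivatives of order at most four are therefore $O(1)$, uniformly in $\Sigma$.

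Let $\Gamma\sim N(0,\Sigma)$. Then $E\,H_j(\Gamma+u)=E\,h_j(Z+\Theta^{-1/2}u)$ for every $u$. Evaluating and differentiating at $u=0$ gives

$$E\,H_j(\Gamma)=\frac1\ell,\qquad E\,\nabla H_j(\Gamma)=\Theta^{-1/2}E[h_j(Z)Z]=\frac{\mathbf e_j-\mathbf 1/\ell}{\ell}. \tag{6}$$

Write $W=W_0+b(x)/\sqrt k$, where $W_0$ is the contribution of the decoys. It is a sum of $k-1$ independent centered vectors, each with covariance $\Sigma/k$ and norm $O(k^{-1/2})$.

Let $F$ have second and third derivatives of size $O(1)$. Replace the summands of $W_0$ one at a time by Gaussians with the same covariance. By Taylor's theorem, each replacement changes $EF$ by $O(k^{-3/2})$. Adding one more such Gaussian changes it by $O(1/k)$. Hence

$$EF(W_0)=EF(\Gamma)+O(k^{-1/2}).$$

Apply this to $H_j$ and to its first partial derivatives. Expand $H_j$ around $W_0$, and use (6) and $\sum_jb_j(x)=0$. For every $x$ we obtain

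$$Pr[\text{index }j]=p_j+\frac{b_j(x)}{\ell\sqrt k}+O(1/k),$$

where $p_j=E\,H_j(W_0)=1/\ell+O(k^{-1/2})$ does not depend on $x$.

**Averaging over the draw.** Put $p_j=1/\ell$ for bad draws. The probability of returning $y$ is

$$\mu(y)\cdot\frac1\ell\sum_jE\Big[\ell p_j+1_{\rm good}\,\frac{b_j(x)}{\sqrt k}+O(1/k)\ \Big|\ y_j=y\Big].$$

The terms $\ell p_j$ contribute $1+c_y/\sqrt k$, with $c_y=O(1)$ independent of $x$. By (5), the remaining terms contribute $(f_y(x)+e_y(x))/\sqrt k$, where

$$|e_y(x)|\le\frac2\ell+\frac{16}{\eta^2\ell}+O(k^{-1/2}).$$

By the choice of $\ell$, this is at most $\xi$ for all sufficiently large $k$. □

## Appendix 2. Reduction to the regular case

By convexity, $\operatorname{spr}(M)\le e^\varepsilon-1\le\beta/(1+\delta)\le(1-\delta/2)\beta$. Put $\gamma=\delta/16$.

For an operator $M$ with spread at most 1, let $\bar M$ be the average of its rows, and define its *sharpening*

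$$M^+=\frac{M-\gamma\bar M}{1-\gamma}.$$

Consider a column with minimum $\nu$. Its average is at most $2\nu$. So the sharpened column has minimum at least $(1-2\gamma)\nu/(1-\gamma)$, and its range is at most $\operatorname{spr}(M)\nu/(1-\gamma)$. Hence

$$\operatorname{spr}(M^+)\le\frac{\operatorname{spr}(M)}{1-2\gamma}.$$

We sharpen twice below. The spread then stays at most $\beta'=(1-\delta/4)\beta$.

We also use the following observation. If the algorithm passes every published value independently through a channel, it obtains the anatomy of the table produced by that channel. The partition remains uniform and independent of the new table.

**Bounding the domain.** Let $\nu(y)=\min_xM(y|x)$. Every row of $M$ lies in the polytope of probability vectors $p$ with $\nu\le p\le(1+\operatorname{spr}(M))\nu$. This polytope has at most $N2^N$ vertices.

If $s>N2^N$, replace each value $x$ by a random vertex with mean $M(\cdot|x)$. Then use the operator whose rows are the vertices. Its spread is no larger, and the composition of the two steps is $M$.

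**Making every value frequent.** Keep each value with probability $1-\gamma$, and otherwise replace it by a uniform element of the current domain. Then use $M^+$. The composition is again $M$, because the rows of $M^+$ average to $\bar M$.

Each value now has expected count at least $\gamma n/s$, and its variance is at most its mean. By Chebyshev's inequality, all counts are at least $\gamma n/(2s)$ except with probability $4s^2/(\gamma n)$. We condition on such a table.

**Making every output frequent.** Let $M$ denote the current operator. Write

$$M^+(y|x)=\nu^+(y)\,w_y(x),\qquad \nu^+(y)=\min_xM^+(y|x),$$

so that $1\le w_y(x)\le1+\beta'$. Put $\omega=\gamma/(N(2+\beta'))$, and define an operator with $2N$ outputs by

$$M^\sharp((y,+)|x)=\big((1-\gamma)\nu^+(y)+\omega\big)\,w_y(x),\qquad M^\sharp((y,-)|x)=\omega\,\big(2+\beta'-w_y(x)\big).$$

Its rows sum to 1, its spread is at most $\beta'$, and its entries are at least $\omega\ge\gamma/(3N)$.

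To recover $M$, turn $(y,+)$ into $y$ with probability

$$\frac{(1-\gamma)\nu^+(y)}{(1-\gamma)\nu^+(y)+\omega}.$$

In every other case, output a fresh draw from $\bar M$. The resulting operator is $(1-\gamma)M^+ +\gamma\bar M=M$.

It therefore suffices to simulate $M^\sharp$ on the new table. This instance is regular with $\alpha=\gamma/(3\max\{s,N\})$. All three steps act independently on the tuples, so they preserve the product form of the target. The only additional error is the probability $4s^2/(\gamma n)$ above. □
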